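# Causal inference with limited resources: a short proof of identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Proportionally-representative interventions rescale observed treatment probabilities to match a given supply of treatment. Sarvet et al. stated that the risk under such an intervention is identified by a g-formula whose scaling constants come from four further g-formulae. We derive all five from one lemma, for any number of intervals, arbitrary resource constraints and censoring. The lemma is proved by reweighting the individuals who happen to follow the regime. The statement as printed needs two corrections: exchangeability must hold given the regime's randomizers, and it must cover treatment eligibility when use is scaled up. Counterexamples show that neither correction can be omitted. Both are automatic when the original hypotheses are read as d-separations.

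## 1. Introduction

A policy can change how much of a scarce treatment is used, but it cannot give that treatment to everyone. Sarvet et al. [1, 2] described such policies by proportionally-representative interventions, which are related to the incremental interventions of Kennedy [3]. Their main result, Theorem 1 in Appendix D of [1], identifies the risk of death under these interventions by the g-formula of Robins [4]. The intervention is itself defined through counterfactual probabilities of treatment and eligibility, so these must be identified too.

The proof in [1] splits the risk by time of death and transforms nested sums and integrals one factor at a time. It is written out for the first interval only, and the four auxiliary formulae are asserted by analogy. Another route is to combine the g-formula for deterministic regimes [4], the representation of stochastic regimes as mixtures [5], and the theory of natural treatment values [6].

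We use none of these results. We list the two treatments and censoring as a single sequence of decisions, and show that one weight has mean one given the counterfactual of interest. Each of the five formulae is then an instance of the three equalities in (11). The weighted representation and the resource constraints, which have separate appendices in [1], follow in a few lines.

The weighting device is classical [7, 8]. The closest arguments are the martingale proofs of Ryalen et al. [9] and Ohlendorff et al. [10] for deterministic regimes in continuous time. Ryalen et al. also remark that randomizers can be added to the filtration, but they leave natural treatment values aside. The representation by randomizers comes from [6] and [1]. Our contribution is to reduce the whole theorem to this device and to correct its hypotheses.

Read literally, the theorem of [1] is false. Sections 4.1 and 4.3 state the two corrections, and with them we prove all of its conclusions. Our comparisons concern the preprint [1]; we have not examined the supplement to the journal version [2].

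## 2. Data Structure

An individual's record over $K$ intervals is
$$O=(L_1,B_1,H_1,C_1,Y_1,\dots,L_K,B_K,H_K,C_K,Y_K).$$
Here $L_k$ is a covariate vector, discrete as in the formulae of [1]. The variables $B_k$ and $H_k$ indicate receipt of the superior and inferior treatments, while $C_k$ and $Y_k$ indicate censoring and death by the end of interval $k$. Overlines denote histories.

Eligibility for the two treatments is indicated by
$$R_k=I(Y_{k-1}=\overline B_{k-1}=\overline H_{k-1}=0),\qquad S_k=R_k(1-B_k).$$
Ineligible or censored individuals are not treated, and the dead are not censored. Covariates and outcomes take a placeholder value after censoring.

Put $T=3K$ and write
$$(A_1,\dots,A_T)=(B_1,H_1,C_1,\dots,B_K,H_K,C_K).$$
We call $t$ a *stage*. Let $X_t$ be the part of $O$ that precedes $A_t$, and let $X_{T+1}=O$. A value $x$ of $X_t$ contains values $x_s$ of $X_s$ and $a_s$ of $A_s$ for each $s<t$.

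Let $p_t(a\mid x)=P(A_t=a\mid X_t=x)$. Its value at null histories may be fixed in any way that respects the conventions above. At a treatment stage, $E_t=e_t(X_t)$ denotes the relevant eligibility indicator, $R_k$ or $S_k$.

## 3. Proportionally-representative interventions

Under a regime $g$, let $L_k^g$ and $Y_k^g$ be the covariates and outcomes. Let $A_t^g$ be the natural value of $A_t$ just before intervention, and $A_t^{g+}$ the value assigned. The counterfactual history is written $X_t^g$ when it lists natural values and $X_t^{g+}$ when it lists assigned values. Eligibility under $g$ is $E_t^{g+}=e_t(X_t^{g+})$. Natural treatment is zero for the ineligible, and natural censoring is zero for the dead.

As in Appendix D of [1], assignments have the form
$$A_t^{g+}=d_t(X_t^{g+},V_t),\qquad P\{d_t(x,V_t)=a\}=p_t^g(a\mid x).$$
The randomizers $V=(V_1,\dots,V_T)$ are mutually independent and independent of $O$. We have $d_t=0$ at censoring stages and for ineligible individuals.

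The investigator chooses multipliers $q_k,m_k\ge0$. At a treatment stage, the supply $c_t$ is $q_kP(B_k=1)$ or $m_kP(H_k=1)$. Natural use and the eligible fraction are
$$n_t=P(A_t^g=1),\qquad r_t=P(E_t^{g+}=1),$$
so that $n_t\le r_t$. The regime is *proportionally-representative* if, for eligible $x$,
$$
\begin{aligned}
p_t^g(1\mid x)&=\theta_t\,p_t(1\mid x), & \theta_t&=\frac{c_t}{n_t}, &&\text{when } c_t\le n_t,\\
p_t^g(0\mid x)&=\theta_t\,p_t(0\mid x), & \theta_t&=\frac{\max(r_t-c_t,0)}{r_t-n_t}, &&\text{when } c_t>n_t.
\end{aligned}\tag{1}
$$
We read $0/0$ as $1$ in the first line and as $0$ in the second. A stage with $c_t>n_t$ is *expanding*.

In words, a shortage shrinks everyone's chance of treatment by a common factor, and a surplus does the same to the chance of going untreated. This is the general regime of Appendices A and F of [1], where $\theta_t$ is called $\alpha_k$ or $\beta_k$. The indicators $\beth$ and $\aleph$ used there are $I(c_t<n_t)$ and $I(c_t\le r_t)$.

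## 4. Identification

Call a history $x$ *reachable* at stage $s$ if $P(X_s^{g+}=x)>0$. A counterfactual variable $Z^g$ is *exchangeable before stage $t$* if
$$Z^g\perp\!\!\!\perp A_s^g\mid X_s^g=x,\ V\qquad\text{for all } s<t \text{ and all reachable } x.\tag{2}$$

### 4.1. Exchangeability 1

*The outcome $Y_K^g$ is exchangeable before stage $T+1$.*

In [1], this condition and the next are printed without $V$ in the conditioning event. The proof there nevertheless needs it. It conditions on natural treatment being equal to the treatment assigned at a value $v$ of the randomizers, and then invokes consistency, which requires retaining the condition $V=v$. Example 1 in Appendix C shows that the theorem fails otherwise.

### 4.2. Exchangeability 2

*At every treatment stage $t$, the natural value $A_t^g$ is exchangeable before $t$.*

With $V$ held fixed, Exchangeabilities 1 and 2 follow from the nine independence statements in Appendix D of [1]. Indeed, $A_s^g$ is binary, and (2) is trivial after death. We assume no exchangeability for covariates.

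### 4.3. Exchangeability 3

*At the treatment stage $t$ under consideration, $E_t^{g+}$ is exchangeable before $t$.*

This condition is absent from [1]. To identify the risk, we need it only at expanding stages. Example 2 shows that without it the observed law need not determine the risk.

Appendix B gives two cases in which it adds nothing. No stage expands when all multipliers are at most one, as in the main text of [1]. Also, both corrections are automatic when Exchangeabilities 1 and 2 are verified by d-separation, as [1] recommends.

### 4.4. Consistency

Let $D_t$ be the event that $A_s=A_s^{g+}$ for all $s\le t$, with $D_0$ the sure event.

*On $D_{t-1}$ we have $X_t=X_t^g=X_t^{g+}$ and, if $t\le T$, also $A_t=A_t^g$.*

### 4.5. Positivity

*If $x$ is reachable, $P(X_t=x)>0$ and $p_t^g(a\mid x)>0$, then $p_t(a\mid x)>0$.*

For censoring, [1] states this for untreated survivors, the only individuals it regards as liable to censoring. We use the condition only at histories where the g-formula would otherwise be undefined.

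### 4.6. Identification formulae

Factor the law of $O$ in temporal order and replace each $p_t$ by $p_t^g$. Products are read from left to right and are zero once a factor vanishes. Call the result $Q$, and abbreviate $Q(X_t=x)$ to $Q(x)$. Appendix A checks that $Q$ is a well-defined law on the support of $P$. On that support,
$$Q(x)=P(X_t=x)\prod_{s<t}\frac{p_s^g(a_s\mid x_s)}{p_s(a_s\mid x_s)}.\tag{3}$$

The g-formula $f^g_{Y_K}(1)$ of [1] is $Q(Y_K=1)$, written as a sum over the interval of death:
$$
\begin{aligned}
Q(Y_K=1)=\sum_{k=1}^K\sum_{\overline l_k,\overline b_k,\overline h_k}&P(Y_k=1\mid \overline l_k,\overline b_k,\overline h_k,\,C_k=Y_{k-1}=0)\\
\times\prod_{j=1}^k\Big\{&p^g_{3j-1}(h_j\mid x_{3j-1})\;p^g_{3j-2}(b_j\mid x_{3j-2})\\
&\times P(l_j\mid \overline l_{j-1},\overline b_{j-1},\overline h_{j-1},\,C_{j-1}=Y_{j-1}=0)\\
&\times P(Y_{j-1}=0\mid \overline l_{j-1},\overline b_{j-1},\overline h_{j-1},\,C_{j-1}=Y_{j-2}=0)\Big\}.
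\end{aligned}\tag{4}
$$
Here $x_s$ is the living, uncensored history specified by the summation variables. Its other four formulae are instances of
$$\tilde n_t=\sum_xQ(x)\,p_t(1\mid x),\qquad \tilde r_t=\sum_xQ(x)\,e_t(x),\tag{5}$$
where $x$ ranges over values of $X_t$. These are $f^g_{B_k}(1)$ and $f^g_{R_k}(1)$ for $t=3k-2$, and $f^g_{H_k}(1)$ and $f^g_{S_k}(1)$ for $t=3k-1$.

**Theorem 1.** *Assume consistency, positivity and Exchangeabilities 1 and 2.*

1. *We have $\mathbb E[Y_K^g]=Q(Y_K=1)$, and $n_t=\tilde n_t$ at every treatment stage.*
2. *We have $r_t=\tilde r_t$ at every stage where Exchangeability 3 holds.*
3. *Suppose that $g$ is proportionally-representative and that Exchangeability 3 holds at its expanding stages. Then applying (1) stage by stage, with $(\tilde n_t,\tilde r_t)$ in place of $(n_t,r_t)$, recovers every $\theta_t$ and $p_t^g$. Hence (4) identifies $\mathbb E[Y_K^g]$ from the observed law.*

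The proof is in Appendix A. Part 1 does not use (1). An investigator who *defines* the regime by the recursion in part 3 therefore needs no Exchangeability 3 to identify its risk.

To identify the risk, Exchangeability 2 at stage $t$ is used only to find $p_t^g$. It can be dropped when $p_t^g$ is prescribed outright, as when a treatment is abolished.

#### 4.6.1. Alternative representations of the g-formula

Let $W_t=\prod_{s\le t}p_s^g(A_s\mid X_s)/p_s(A_s\mid X_s)$. By (3), weighting a function of $X_{t+1}$ by $W_t$ gives its mean under $Q$. Hence, for any subvector $L_*$ of $L_1$,
$$\lambda_k(L_*):=\frac{\mathbb E[Y_k(1-Y_{k-1})W_{3k}\mid L_*]}{\mathbb E[(1-Y_{k-1})W_{3k}\mid L_*]}=Q(Y_k=1\mid Y_{k-1}=0,L_*).$$
Set $\lambda_k=0$ when the denominator vanishes. Since $L_*$ has the same law under $P$ and $Q$, the chain rule gives
$$Q(Y_K=1)=\mathbb E\Big[\sum_{k=1}^K\lambda_k(L_*)\prod_{j<k}\{1-\lambda_j(L_*)\}\Big].\tag{6}$$
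This is Theorem 2 of [1], with censoring included.

In the setting of part 3, summing (1) against $Q$ gives
$$\mathbb E[A_tW_t]=Q(A_t=1)=\begin{cases}\theta_tn_t,&c_t\le n_t,\\ r_t-\theta_t(r_t-n_t),&c_t>n_t.\end{cases}\tag{7}$$
Both expressions equal $\min(c_t,r_t)$. This proves, at every treatment stage, the resource constraint that Appendix B of [1] checks for the first interval.

## 5. Conclusion

Death, natural treatment and eligibility are all observed correctly in the individuals who have so far followed the regime, and the same weights make those individuals representative for each of them. This yields all five g-formulae at once. It also shows why an intervention that scales treatment up needs an assumption about eligibility: the size of the eligible population is one of the counterfactual means to be identified.

## Appendix A: G-formula proof

Statements about events and random variables hold up to null sets.

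For a value $x$ of $X_t$, let $G(x)$ be the event that $d_s(x_s,V_s)=a_s$ for all $s<t$. It depends only on $V$ and has probability $\prod_{s<t}p_s^g(a_s\mid x_s)$. We have
$$\{X_t=x\}\cap D_{t-1}\;=\;\{X_t=x\}\cap G(x)\;=\;\{X_t^g=x\}\cap G(x).\tag{8}$$
Consistency puts the first event inside the other two. Conversely, on either of those two, suppose that $s<t$ is the first stage with $A_s\ne A_s^{g+}$. Consistency gives $A_s=a_s$ and $X_s^{g+}=x_s$. Then $A_s^{g+}=d_s(x_s,V_s)=a_s$, a contradiction. So $D_{t-1}$ holds, and $X_t=X_t^g=x$.

This also justifies (3). If $P(X_t=x)$ and $Q(x)$ are positive, then (8) has positive probability, so $x$ is reachable. By positivity, $p_t(\cdot\mid x)$ allows every value that $p_t^g(\cdot\mid x)$ allows. The other factors of $P$ and $Q$ are shared, so by induction $Q$ never leaves the support of $P$.

**Lemma 1.** *Assume consistency and positivity, and let $1\le t\le T+1$. Let $Z$ be a binary function of $O$. Let $Z^g$ be a binary variable that is exchangeable before $t$ and equals $Z$ on $D_{t-1}$. Then*
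$$\mathbb E[Z^g]=\sum_xQ(x)\,\mathbb E[Z\mid X_t=x].$$

*Proof.* Define
$$M_s=\frac{I(D_s)}{\prod_{j\le s}p_j(A_j\mid X_j)},\qquad M_0=1.$$
Fix $1\le s<t$. On $D_{s-1}$, the history $X_s$ is reachable and $A_s=A_s^g$. By (8), conditioning there on $(X_s,V)$ is the same as conditioning on $(X_s^g,V)$. Exchangeability, followed by the independence of $V$ and $O$, therefore gives
$$P(A_s=a\mid X_s,V,Z^g)=P(A_s=a\mid X_s,V)=p_s(a\mid X_s)\quad\text{on } D_{s-1}.\tag{9}$$

Take $a=d_s(X_s,V_s)$. On $D_{s-1}$, positivity gives $p_s(a\mid X_s)>0$, and
$$M_s=M_{s-1}\,\frac{I(A_s=a)}{p_s(a\mid X_s)}.$$
Off $D_{s-1}$, both weights vanish. Since $a$ and $M_{s-1}$ are functions of $(X_s,V)$, the latter by (8), equation (9) yields
$$\mathbb E[M_s\mid X_s,V,Z^g]=M_{s-1}.\tag{10}$$
Consequently,
$$\mathbb E[Z^g]=\mathbb E[Z^gM_{t-1}]=\mathbb E[ZM_{t-1}]=\sum_xQ(x)\,\mathbb E[Z\mid X_t=x].\tag{11}$$
The first equality uses (10) for $s=1,\dots,t-1$. The second holds because $Z^g=Z$ wherever $M_{t-1}\neq0$. For the third, average over $V$ with $O$ fixed. On $\{X_t=x\}$ this replaces $I(D_{t-1})$ by $P\{G(x)\}$, so $M_{t-1}$ becomes the product in (3). ∎

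*Proof of Theorem 1.* Apply Lemma 1 with $(Z,Z^g)$ equal to $(Y_K,Y_K^g)$ at stage $T+1$, and to $(A_t,A_t^g)$ and $(E_t,E_t^{g+})$ at stage $t$. Consistency gives the required agreement of each pair. This proves parts 1 and 2.

For part 3, the sums (5) involve only the observed law and the $p_s^g$ with $s<t$, which are known by induction. The value $\tilde n_t=n_t$ determines which line of (1) applies. The first line does not involve $r_t$, and in the second $r_t=\tilde r_t$ by part 2. Thus the recursion returns $\theta_t$ and $p_t^g$. ∎

## Appendix B: When Exchangeability 3 adds nothing

The first result uses the comparison behind Lemma 1 of [1].

**Proposition 1.** *Let $g$ be proportionally-representative with all $q_k,m_k\le1$. Under consistency, positivity and Exchangeability 2, no stage expands.*

*Proof.* Let $t$ be a treatment stage, and suppose that no earlier stage expands. Then $p_s^g(0\mid\cdot)\ge p_s(0\mid\cdot)$ for all $s<t$, including censoring stages. Any $x$ with $P(X_t=x,A_t=1)>0$ has $a_s=0$ for all $s<t$, so $Q(x)\ge P(X_t=x)$ by (3). Lemma 1 now gives $n_t=\tilde n_t\ge P(A_t=1)\ge c_t$. ∎

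The second result uses the fact that, for a law that factorizes over a directed acyclic graph, d-separation implies conditional independence [11].

**Proposition 2.** *Suppose that the variables under $g$, the randomizers and any latent variables factorize over a directed acyclic graph. Suppose that the randomizers have no parents, and that the variables defining $E_t^{g+}$ are parents of $A_t^g$. If Exchangeabilities 1 and 2 hold as d-separations, with or without $V$ in the conditioning set, then Exchangeabilities 1–3 hold at all stages.*

*Proof.* A node without parents is neither a collider nor a descendant of one. Adding $V$ to a conditioning set therefore opens no path, which gives Exchangeabilities 1 and 2.

Now fix $s<t$ and condition on $(X_s^g,V)$. Suppose there is an open path from $A_s^g$ to an unconditioned variable defining $E_t^{g+}$. Either it passes through $A_t^g$, or it stays open when extended by the arrow into $A_t^g$. Both contradict the d-separation in Exchangeability 2. Hence these variables are jointly d-separated from $A_s^g$, which gives Exchangeability 3. ∎

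The arrows into $A_t^g$ express that ineligible individuals go untreated. They are present in Figure 1 of [1].

## Appendix C: Counterexamples to the uncorrected statement

In both examples, $H_k$ and $C_k$ are identically zero with and without intervention, and covariates that are not mentioned are constant. The symbol $b_k$ stands for the treatment received, which is $B_k$ in the observed world and $B_k^{g+}$ under $g$. Consistency thus holds by construction. All auxiliary variables are independent of $V$.

**Example 1 (the randomizers must be held fixed).** Let $K=1$ and $q_1=2/3$. Let $U$ be binary with $P(U=1)=3/4$, and set
$$B_1=U,\qquad Y_1=I(b_1=U).$$
By (1), $B_1^{g+}$ is a fair coin independent of $U$. So $Y_1^g=I(B_1^{g+}=U)$ is independent of $B_1^g=U$, and all the conditions printed in [1] hold. The risk under $g$ is $1/2$. However, the observed outcome is always $1$, so the g-formula equals $1$.

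**Example 2 (eligibility must be covered).** Let $K=3$ and $(q_1,q_2,q_3)=(1,1,3/2)$. With $U,\xi,\eta,\zeta$ independent fair coins, set
$$B_1=U,\quad Y_1=0,\quad L_2=\xi,\quad B_2=(1-b_1)\xi,\quad Y_2=\eta\,I(\xi\ne U),$$
$$B_3=(1-b_1)(1-b_2)(1-\eta),\qquad Y_3=\max\{Y_2,\;b_3\max(U,\zeta)\}.$$

*The regime.* In the first two intervals $\theta=1$. Thus $B_1^{g+}$ is a fair coin determined by $V$, and $B_2^{g+}=B_2^g=(1-B_1^{g+})\xi$. Writing $J=(1-B_1^{g+})(1-\xi)$, we have
$$B_3^g=J(1-\eta),\qquad R_3^{g+}=J(1-U\eta).$$
At the stage of $B_3$, therefore, $n=1/8$ and $r=c=3/16$. Every eligible individual is treated, and all resource constraints are met exactly. Positivity holds because the only eligible history at this stage has observed treatment probability $1/2$. Finally,
$$Y_3^g-Y_2^g=\begin{cases}J\zeta,&U=0,\\ J(1-\eta),&U=1.\end{cases}$$

*Exchangeabilities 1 and 2.* These hold given $V$, even for whole future trajectories as in [1].

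- At $B_1$, the pair $(B_2^g,B_3^g)$ does not involve $U$. Given $V$ and either value of $U$, death occurs in interval 2 with probability $1/4$ and in interval 3 with probability $(1-B_1^{g+})/4$.
- At $B_2$, the natural value is a function of $L_2^g$ and $V$, so there is nothing to check.
- At $B_3$, given the history and $V$, the natural value is constant unless $J=1$ and $U=0$. In that case $B_3^g=1-\eta$ and $Y_3^g=\zeta$ are independent.

*Failure of identification.* The first item gives $\mathbb E[Y_3^g]=1/4+1/8=3/8$. The recursion instead finds $\tilde r=P(R_3=1)=1/4$, hence $\theta=1/2$ and treatment probability $3/4$. It returns
$$\frac14+\frac14\cdot\frac34\cdot\frac12=\frac{11}{32}\ne\frac38.$$

No other functional of the observed law can succeed under these conditions. Replace $U$ by $b_1$ in the equations for $Y_2$ and $Y_3$, which leaves the observed law unchanged. Under $g$, nothing after $B_1^g$ now involves $U$, and $B_2^g$ is still determined by $L_2^g$ and $V$. Also, $B_3^g$ is conditionally constant unless $J=1$, when it is independent of $Y_3^g=B_3^{g+}\zeta$. So Exchangeabilities 1–3 hold, and Theorem 1 gives the risk $11/32$. The two models satisfy consistency, positivity and Exchangeabilities 1 and 2, share an observed law, and have different risks.
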